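# NECESSARY CONDITIONS IN THE BOLZA PROBLEM BELOW WEAK OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bolza problem with continuously differentiable data, continuous controls and finitely many equality and inequality constraints. Janković's multiplier rule, including the energy equation $\dot H=H_t$, is proved under a hypothesis strictly weaker than weak optimality. It suffices to vary the control by sums of translated and compressed copies of one bump, with coefficients small in $\ell^1$. The rule is supplemented by a maximum condition with an exponentially small error, which cannot be removed. Optimality under smooth variations of small total variation gives an exact local maximum condition with a sharp radius. Within a class of regular norms on the variations, we characterize those for which local optimality implies the rule. For variations small both uniformly and in $W^{s,q}$, the rule is valid if and only if $sq\le 1$.

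*AMS Subject Classification (2020):* Primary 49K15; Secondary 49K05, 46E35.
*Key Words:* Bolza functional, local optimality, energy equation, needle variations.

## 1. Introduction

We first describe the problem and the notions of optimality. Then we state the results and compare them with earlier work.

Let $V\subset R\times R^n\times R^r$ and $W\subset R\times R^n\times R\times R^n$ be open. Throughout the paper $f:V\to R^n$, $L:V\to R^{m+1}$ and $l:W\to R^{m+1}$ are **continuously differentiable**. A process $(x(\cdot),u(\cdot),t_0,t_1)$ consists of numbers $t_0<t_1$, a $C^1$ function $x(\cdot)$ and a continuous function $u(\cdot)$ on $[t_0,t_1]$, with $(t,x(t),u(t))\in V$ and $(t_0,x(t_0),t_1,x(t_1))\in W$. Put

$$B_i=\int_{t_0}^{t_1}L_i(t,x(t),u(t))\,dt+l_i(t_0,x(t_0),t_1,x(t_1)),\qquad i=0,\dots,m .$$

The Bolza problem is

$$B_0\to\inf;\qquad B_i\le0\ \ (1\le i\le k),\qquad B_i=0\ \ (k<i\le m),\qquad \dot x=f(t,x,u).$$

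A process satisfying these constraints is admissible. Fix an admissible process $(\hat x(\cdot),\hat u(\cdot),\hat t_0,\hat t_1)$, put $I=[\hat t_0,\hat t_1]$, and extend $\hat u$ continuously to $R$ by constants.

Let $\mathcal A$ be a set of continuous functions $v:R\to R^r$. We call the process *$\mathcal A$-optimal* if, for some $\eta>0$, its cost does not exceed that of any admissible process such that

- $|t_0-\hat t_0|<\eta$, $|t_1-\hat t_1|<\eta$, and $|x-\hat x|<\eta$ on $I\cap[t_0,t_1]$;
- $u=\hat u+v$ on $[t_0,t_1]$, where $v\in\mathcal A$, and the support of $v$ lies in $(\hat t_0,\hat t_1)$ and has measure less than $\eta$.

A weakly optimal process in the sense of [**7**] is $\mathcal A$-optimal when $\mathcal A$ is a small ball of the uniform norm. We shall use much smaller sets.

Write $w_{\tau,\delta}(t)=w((t-\tau)/\delta)$. A *bump* is a continuous function $\varphi:R\to R$ which vanishes outside $[-1,1]$ and has $\int\varphi\ne0$. Let $\mathcal A(\varphi,\varepsilon)$ be the set of finite sums

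$$\sum_j a_j\varphi_{\tau_j,\delta_j},\qquad a_j\in R^r,\quad \tau_j\in R,\quad 0<\delta_j\le1,\quad \sum_j|a_j|<\varepsilon .$$

The process is *$\varphi$-optimal* if it is $\mathcal A(\varphi,\varepsilon)$-optimal for some $\varepsilon>0$. A weakly optimal process is $\varphi$-optimal for every bump $\varphi$.

For row vectors $p\in R^{n*}$ and $\lambda\in R^{m+1*}$ let $H=pf-\lambda L$ and $h=\lambda l$. A hat denotes evaluation along the fixed process and its multipliers; for example, $\hat H(t)=H(t,\hat x(t),\hat u(t),\hat p(t),\hat\lambda)$. We also put

$$E(t,a)=H(t,\hat x(t),\hat u(t)+a,\hat p(t),\hat\lambda)-\hat H(t).$$

**Theorem 1.** *Let the process be $\varphi$-optimal for some bump $\varphi$. Then there are $\hat\lambda\in R^{m+1*}\setminus\{0\}$ and a $C^1$ function $\hat p:I\to R^{n*}$ such that, for all $t\in I$,*

$$
\begin{array}{ll}
(1)\ \ \hat\lambda_i\ge0,\quad i=0,\dots,k;\qquad\qquad & (6)\ \ \hat p(\hat t_0)=\hat h_{x_0};\\
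(2)\ \ \hat\lambda_i\hat B_i=0,\quad i=1,\dots,k; & (7)\ \ \hat p(\hat t_1)=-\hat h_{x_1};\\
(3)\ \ \hat H_u(t)=0; & (8)\ \ \hat H(\hat t_0)=-\hat h_{t_0};\\
(4)\ \ \frac{d}{dt}\hat p(t)=-\hat H_x(t); & (9)\ \ \hat H(\hat t_1)=\hat h_{t_1}.\\
(5)\ \ \frac{d}{dt}\hat H(t)=\hat H_t(t); &
\end{array}
$$

*Moreover, there is $c>0$ such that*

$$E(t,a)\le e^{-c/|a|}\qquad\text{for } t\in I,\ 0<|a|\le c. \tag{10}$$

The order of the error in (10) is optimal, even for $C^\infty$ data (Proposition 1). The error disappears if all smooth variations of small total variation are allowed.

**Theorem 2.** *Let $\rho>0$, and let $(t,\hat x(t),\hat u(t)+a)\in V$ for $t\in I$, $|a|\le\rho$. Suppose that the process is $\mathcal A$-optimal for*

$$\mathcal A=\Big\{v\in C_c^\infty(R;R^r):\ \int|\dot v|\,dt<2(m+1)\rho\Big\}.$$

*Then there are multipliers $\hat\lambda\ne0$, $\hat p$ satisfying* (1)–(9) *and*

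$$E(t,a)\le0\qquad\text{for } t\in I,\ |a|\le\rho. \tag{11}$$

*For no $m$ can the factor $2(m+1)$ be replaced by a smaller one.*

Next we ask which norms can replace the uniform norm in the definition of weak optimality. Let $\|\cdot\|$ be a norm on $C_c^\infty(R)$ with $\|v\|\ge\max|v|$. For vector functions we add the norms of the components. The process is *$\|\cdot\|$-optimal* if it is $\mathcal A$-optimal for some ball $\mathcal A=\{v\in C_c^\infty(R;R^r):\|v\|<\varepsilon\}$. We call the norm *regular* if it has three further properties.

- (R1) It is translation invariant and continuous in the usual topology of $C_c^\infty(R)$.
- (R2) There are $K>0$ and $\zeta\in C_c^\infty(R)$, equal to $1$ on $[-1,1]$, such that $\|\zeta\, v(\delta\,\cdot)\|\le K\|v\|$ for all $v$ and $0<\delta\le1$.
- (R3) Its unit ball, restricted to $[0,1]$, is relatively compact in $L^1(0,1)$.

For instance, $\max|v|+\|v\|_{W^{s,q}}$ is regular when $sq\ge1$, by scaling, the product rule and Rellich's theorem.

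For an interval $Q$ put

$$\operatorname{osc}(v,Q)=|Q|^{-2}\int_Q\int_Q|v(s)-v(t)|\,ds\,dt .$$

A family of functions has *uniformly vanishing mean oscillation* if $\operatorname{osc}(v,Q)\to0$ as $|Q|\to0$, uniformly in the position of $Q$ and in the member $v$ of the family.

**Theorem 3.** *For a norm on $C_c^\infty(R)$ with $\|v\|\ge\max|v|$, consider the following statements.*

(a) *In every Bolza problem of the above form, every $\|\cdot\|$-optimal process has multipliers $\hat\lambda\neq0$, $\hat p$ satisfying* (1)–(9).

(b) *For some $C^\infty$ bump $\varphi$ we have $\sup\{\|\varphi_{\tau,\delta}\|:\tau\in R,\ 0<\delta\le1\}<\infty$.*

(c) *The unit ball does not have uniformly vanishing mean oscillation.*

*Then* (b) $\Rightarrow$ (a) $\Rightarrow$ (c). *If the norm is regular, the three statements are equivalent.*

**Corollary.** (i) *For the norm $\max|v|+\|v\|_{W^{s,q}}$, where $s>0$ and $1\le q<\infty$, statement* (a) *holds if and only if $sq\le1$.*

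(ii) *For the norm $\max|v|+\|\dot v\|_{L^\Phi}$, where $L^\Phi$ is the Orlicz space of a finite Young function $\Phi$, statement* (a) *holds if and only if $\Phi(t)/t$ is bounded.*

When (c) fails, no fixed finite smoothness of the data restores (a) in all dimensions (Proposition 2).

*Remark.* The hypotheses of Theorems 1 and 2 do not imply weak optimality, even for polynomial data. Consider

$$\int_0^1x^2dt-\Big(\int_0^1u^2dt\Big)^3\to\inf;\qquad \dot x=u,\quad x(0)=x(1)=0,$$

which takes the above form after one state variable is added. For smooth admissible $u$ we have $\|u\|_2^2\le\|x\|_\infty\|\dot u\|_1$ and $\|x\|_\infty^2\le\|x\|_2\|u\|_2$. Hence $\|u\|_2^6\le\|\dot u\|_1^4\|x\|_2^2$. The zero process is therefore optimal among smooth controls with $\|\dot u\|_1\le1$, and so it is $\varphi$-optimal for every smooth bump. However, $x=aN^{-1}\chi(t)\sin Nt$ has negative cost for large $N$, whatever $a\ne0$ and $\chi\in C_c^\infty(0,1)\setminus\{0\}$ are.

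Janković [**7**] proved (1)–(9) for weakly optimal processes, adding (5) to the conditions of [**1**, Section 4.1]. His proof reparametrizes time. The resulting variations of $\hat u$ can be as rough as $\hat u$, so they are not available under our hypotheses.

The other standard route to (5) goes through the maximum principle; see [**6**, Remark 3]. That principle is known for local minima defined by integral and pointwise bounds on the variation, such as the Pontryagin minima of Milyutin and Osmolovskii [**9**] and the minima of a given radius of Clarke [**5**]. Such bounds allow the rapidly oscillating competitors of the Remark. Moreover, under the hypothesis of Theorem 1 the maximum condition can fail for every positive radius. Smoothed needle variations are used, for example, in [**4**], and the influence of the Sobolev norm of the control on local controllability is studied in [**3**]. We know of no earlier result that determines the norms in which local optimality implies (1)–(9).

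Several of our tools are classical. Lemma 1 follows the scheme of needle packets, separation and Brouwer's theorem, whose history is described in [**6**]; we additionally control how many needles act at once. The counting of cubes in Lemma 2 comes from the proof of the Morse–Sard theorem. Sums of bumps with $\ell^1$ coefficients, and the minimality of this class among translation and dilation invariant spaces, are familiar from the theory of the bump algebra [**8**]. Proposition 2 starts from Whitney's functions that are not constant on a critical arc [**12**], in the quasi-arc form of Norton [**10**]. What has to be shown there is that such an arc can be made into a minimizer.

## 2. Proof of the necessary conditions

We prove Theorem 1 and the positive part of Theorem 2 by means of three lemmas.

**Lemma 1.** *Let $\mathcal N$ be a set of continuous compactly supported functions $w:R\to R^r$ with $(t,\hat x(t),\hat u(t)+w(s))\in V$ for $t\in I$, $s\in R$. Let $\mathcal A$ contain $0$ and every sum of at most $m+1$ functions $w_{\tau,\delta}$ with $w\in\mathcal N$, $\tau\in R$, $0<\delta\le1$. If the process is $\mathcal A$-optimal, there are $\hat\lambda\ne0$ and $\hat p$ satisfying* (1), (2), (4), (6)–(9) *and*

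$$\int_R E(t,w(s))\,ds\le0\qquad\text{for } t\in I,\ w\in\mathcal N. \tag{12}$$

*Proof.* We begin with the first variation. Fix a compact interval $I_0\subset(\hat t_0,\hat t_1)$. Fix also a compact set $S\subset R^r$ containing $0$, with $(t,\hat x(t),\hat u(t)+a)\in V$ for $t\in I$, $a\in S$. Prolong $\hat x$, as a solution of $\dot x=f(t,x,\hat u)$, to a compact interval $I'$ containing $I$ in its interior. If $I'$ is close enough to $I$ and $\rho_0>0$ is small, the compact set

$$\{(t,x,\hat u(t)+a):\ t\in I',\ |x-\hat x(t)|\le\rho_0,\ a\in S\}$$

lies in $V$, and $f$, $L$ are Lipschitz on it.

Let $z=(\theta_0,\theta_1,\xi)\in R\times R\times R^n$, and let $v$ be continuous, with values in $S$ and support in $I_0$. Suppose that $\omega=|z|+\|v\|_1$ is small. By Gronwall's inequality, the solution of

$$\dot x=f(t,x,\hat u+v),\qquad x(\hat t_0)=\hat x(\hat t_0)+\xi$$

exists on $I'$, and $\bar x=x-\hat x$ is $O(\omega)$ uniformly. Let $B(z,v)\in R^{m+1}$ be the vector of the functionals at the process $(x,\hat u+v,\hat t_0+\theta_0,\hat t_1+\theta_1)$. The same inequality shows that $B(z,v)$ is continuous, with the $L^1$ distance for $v$.

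Put $\Delta f(t,a)=f(t,\hat x(t),\hat u(t)+a)-\hat f(t)$, and define $\Delta L$ likewise. The derivatives $f_x$, $L_x$ at $(t,\hat x+s\bar x,\hat u+v)$ are bounded. As $\omega\to0$ they tend in measure to $\hat f_x$, $\hat L_x$, uniformly in $s\in[0,1]$. Hence, up to remainders of $L^1$ norm $o(\omega)$,

$$\dot{\bar x}=\hat f_x\bar x+\Delta f(t,v),\qquad L(t,x,\hat u+v)-\hat L=\hat L_x\bar x+\Delta L(t,v).$$

Let the $(m+1)\times n$ matrix function $P$ solve

$$\dot P=-P\hat f_x+\hat L_x,\qquad P(\hat t_1)=-\hat l_{x_1},$$

and put $G(t,a)=\Delta L(t,a)-P(t)\Delta f(t,a)$. Integration of $\frac d{dt}(P\bar x)$ gives

$$\int_I\hat L_x\bar x\,dt+\hat l_{x_1}\bar x(\hat t_1)=-P(\hat t_0)\xi-\int_IP\,\Delta f(t,v)\,dt+o(\omega).$$

Since $v=0$ near the ends of $I$, we obtain

$$B(z,v)=\hat B+Az+\int_IG(t,v(t))\,dt+o(\omega), \tag{13}$$

where

$$Az=\big(\hat l_{t_0}+\hat l_{x_0}\hat f(\hat t_0)-\hat L(\hat t_0)\big)\theta_0+\big(\hat l_{t_1}+\hat l_{x_1}\hat f(\hat t_1)+\hat L(\hat t_1)\big)\theta_1+\big(\hat l_{x_0}-P(\hat t_0)\big)\xi .$$

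Neither $A$ nor $G$ depends on the choice of $S$ and $I_0$.

Inequality constraints with $\hat B_i<0$ remain satisfied for small $\omega$. We give them zero multipliers and delete the corresponding coordinates from (13). There remain $d\le m+1$ coordinates. Let $\mathcal C\subset R^d$ be the convex cone generated by vectors of three kinds:

- the columns of $A$ and their negatives;
- the unit vectors $e_i$ for the remaining indices $0\le i\le k$;
- the vectors $\int_RG(\tau,w(s))\,ds$, where $\tau\in(\hat t_0,\hat t_1)$ and $w\in\mathcal N$.

We claim that $\mathcal C\ne R^d$. Otherwise, $0$ is an interior point of the convex hull of finitely many generators $g_j$. This property survives small perturbations. We may therefore assume that the generators of the third kind come from pairs $(\tau_j,w_j)$ with distinct $\tau_j$.

Triangulate the boundary of this convex hull without new vertices. Each $y\ne0$ is a nonnegative combination of the vertices of a simplex met by the ray through $y$. This gives a representation

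$$y=\sum_j\alpha_j(y)g_j,$$

where the $\alpha_j$ are continuous, nonnegative and positively homogeneous. For each $y$, *at most $d$ of them are nonzero*.

Choose $z(y)$, linear in the $\alpha_j(y)$, so that $Az(y)$ is the sum of the terms of the first kind. Let $b(y)$ be the sum of the terms of the second kind. Finally, let

$$v_y=\sum (w_j)_{\tau_j,\alpha_j(y)},$$

summed over the terms of the third kind with $\alpha_j(y)>0$. For small $y$ we have $v_y\in\mathcal A$. The summands then have disjoint supports, of total measure $O(|y|)$, in a fixed interval $I_0$. Their values lie in a fixed set $S$ as above. The map $y\mapsto v_y$ is continuous into $L^1$.

Substitute $t=\tau_j+\alpha_j(y)s$ in the integral in (13). We find that the continuous map

$$T(y)=B(z(y),v_y)-\hat B+b(y)$$

satisfies $T(y)=y+o(|y|)$. For small $\sigma>0$, the map $y\mapsto y-T(y)-\sigma e_0$ sends the ball $|y|\le2\sigma$ into itself. At a fixed point, which exists by Brouwer's theorem,

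$$B(z(y),v_y)-\hat B=-\sigma e_0-b(y).$$

The corresponding process is admissible and has cost less than $\hat B_0$. For small $\sigma$ this contradicts $\mathcal A$-optimality, and the claim follows.

Consequently some $\hat\lambda\ne0$ is nonnegative on $\mathcal C$. Extend it by zeros to the deleted indices and put $\hat p=\hat\lambda P$. Then (1), (2), (4) and (7) hold. The equality $\hat\lambda A=0$ gives (6), (8) and (9). Since $\hat\lambda G=-E$, we get (12) in the interior of $I$, and by continuity on $I$. $\Box$

The next lemma shows that an approximate maximum condition is enough for the energy equation.

**Lemma 2.** *Suppose that* (4) *holds and that $E(t,a)\le e(|a|)$ for all $t\in I$ and all $a$ in a fixed neighbourhood of $0$. Here $e$ is nonnegative and nondecreasing, and $e(\delta)=o(\delta^r)$ as $\delta\to0$. Then $\hat H$ is of class $C^1$ and* (5) *holds.*

*Proof.* Put

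$$F(t,u)=H(t,\hat x(t),u,\hat p(t),\hat\lambda)-\int_{\hat t_0}^t\hat H_t(s)\,ds,\qquad \hat F(t)=F(t,\hat u(t)).$$

We must show that $\hat F$ is constant. The partial derivative $F_t$ is continuous, and by (4)

$$F_t(t,\hat u(t))=\hat H_x(t)\hat f(t)+\dot{\hat p}(t)\hat f(t)=0 .$$

Given $\gamma>0$, there is therefore $\ell>0$ such that, for $|t-s|\le\ell$,

$$\hat F(s)\le F(t,\hat u(s))+\gamma|t-s|\le\hat F(t)+e(|\hat u(s)-\hat u(t)|)+\gamma|t-s| .$$

Interchanging $s$ and $t$, we get

$$|\hat F(t)-\hat F(s)|\le\gamma|t-s|+e(|\hat u(t)-\hat u(s)|),\qquad |t-s|\le\ell. \tag{14}$$

Fix $s<t$ in $I$ with $t-s\le\ell$. For $0<\delta\le1$, cover $\hat u(I)$ by at most $C\delta^{-r}$ closed cubes of diameter $\delta$. Put $s_0=s$. If $s_i<t$, some cube contains $\hat u(s')$ for a sequence of times $s'$ strictly decreasing to $s_i$. This cube also contains $\hat u(s_i)$. Let $s_{i+1}>s_i$ be the last time in $[s,t]$ at which $\hat u$ lies in it.

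No cube is used twice, so we reach $t$ in at most $C\delta^{-r}$ steps. Summing (14) over these steps gives

$$|\hat F(t)-\hat F(s)|\le\gamma(t-s)+C\delta^{-r}e(\delta).$$

Letting $\delta\to0$, we see that $\hat F$ is Lipschitz on $I$ with constant $\gamma$. As $\gamma$ is arbitrary, $\hat F$ is constant. $\Box$

It remains to build an almost rectangular needle from copies of $\varphi$ with a small sum of coefficients. Let $\chi$ be the indicator function of $[0,1]$, and let $\mathcal F$ denote the Fourier transform.

**Lemma 3.** *For each bump $\varphi$ there is $C_0\ge1$ with the following property. For every integer $N\ge1$, some finite real sum $w_N=\sum c_i\varphi_{\tau_i,\delta_i}$ with $0<\delta_i\le1$ satisfies*

$$\sum|c_i|\le C_0N,\qquad \|w_N-\chi\|_1\le C_02^{-N}.$$

*Proof.* The function $\mathcal F\varphi$ is smooth and has no zeros on some interval $[-b,b]$. Let $\mathcal S_b$ be the set of real Schwartz functions whose Fourier transforms are supported in $[-b,b]$. Division by $\mathcal F\varphi$ shows that each member of $\mathcal S_b$ has the form $g*\varphi$ with $g\in\mathcal S_b$. It is therefore an $L^1$ limit of finite sums $\sum c_i\varphi_{\tau_i,1}$ with $\sum|c_i|\le\|g\|_1$.

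Take $\theta\in\mathcal S_b$ with $\int\theta=1$, and let $\Theta(s)=\int_{-\infty}^s\theta$. The functions

$$\psi_0(s)=\Theta(s)-\Theta(s-1),\qquad \psi(s)=\Theta(s)-\Theta(s/2)$$

belong to $\mathcal S_b$, and

$$\Theta(2^Ns)-\Theta(2^N(s-1))=\psi_0(s)+\sum_{j=1}^N\big[\psi(2^js)-\psi(2^j(s-1))\big].$$

The left side is within $O(2^{-N})$ of $\chi$ in $L^1$. Each of the $2N+1$ functions on the right can be approximated arbitrarily well in $L^1$ by sums of the required form, with a fixed bound on $\sum|c_i|$. $\Box$

*Proof of Theorem 1.* Let the process be $\mathcal A(\varphi,\varepsilon)$-optimal, and put $\rho=\varepsilon(1+\max|\varphi|)$. By decreasing $\varepsilon$ we arrange that $(t,\hat x(t),\hat u(t)+a)\in V$ for $t\in I$, $|a|\le\rho$. Apply Lemma 1 with $\mathcal N=\mathcal A(\varphi,\varepsilon/(m+1))$. The functions $E(t,\cdot)$ vanish at $0$ and have a common Lipschitz constant $M$ on $|a|\le\rho$.

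Put $c_1=\varepsilon/(2(m+1)C_0)$. For $0<|a|\le c_1$ let $N$ be the integer part of $c_1/|a|$. Then $aw_N\in\mathcal N$, and (12) yields

$$E(t,a)=\int_RE(t,a\chi(s))\,ds\le\int_RE(t,aw_N(s))\,ds+M|a|C_02^{-N}\le2MC_0|a|\,2^{-c_1/|a|}.$$

This gives (10) for small $c$. Since $E(t,\cdot)$ is differentiable at $0$, (10) implies (3). By Lemma 2 it also implies (5). $\Box$

*Proof of the necessary conditions in Theorem 2.* Apply Lemma 1 to the set $\mathcal N$ of functions $aw$, where

$$|a|<\rho,\qquad w\in C_c^\infty(R),\qquad 0\le w\le1,\qquad \int|\dot w|\le2.$$

Such functions $w$ approximate $\chi$ in $L^1$. Thus (12) gives (11) for $|a|<\rho$, and by continuity for $|a|\le\rho$. Condition (3) follows from (11), and (5) follows from Lemma 2. $\Box$

## 3. Sharpness of the maximum conditions

*The factor in Theorem 2.* Let $n=r=1$, $k=m$, $f=0$ and $l=0$, with $V$ and $W$ the whole spaces. Take nonzero smooth functions $\chi_0,\dots,\chi_m\ge0$ supported in disjoint subintervals of $(0,1)$, ordered from left to right. Let $b$ be smooth, zero on $(-\infty,1]$ and positive on $(1,\infty)$. Put

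$$Y_i=\int_{t_0}^{t_1}\chi_i(t)\,b((-1)^iu(t))\,dt,\qquad B_0=-Y_0,\qquad B_i=Y_{i-1}-Y_i\quad(1\le i\le m).$$

Consider the zero process on $[0,1]$. If an admissible process with control $v\in C_c^\infty(R)$ has negative cost, then all $Y_i$ are positive. Hence $(-1)^iv(s_i)>1$ at some points $s_0<\dots<s_m$, and $\int|\dot v|>2(m+1)$. So the zero process is optimal under variations with $\int|\dot v|<2(m+1)$.

With $\lambda_{m+1}=0$ we have

$$H=\sum_{i=0}^m(\lambda_i-\lambda_{i+1})\chi_i(t)\,b((-1)^iu).$$

If (1) and (11) held with some $\rho>1$, we would get $0\le\hat\lambda_0\le\dots\le\hat\lambda_m\le0$, that is, $\hat\lambda=0$. This completes the proof of Theorem 2. $\Box$

The remaining examples concern the *problem with fixed ends*, in which $L$ denotes a scalar integrand:

$$\int_{t_0}^{t_1}L(t,x,u)\,dt\to\inf;\qquad \dot x=u,\qquad t_i=\hat t_i,\quad x(t_i)=\hat x(\hat t_i)\quad(i=0,1). \tag{15}$$

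Here (3) reads $\hat p=\hat\lambda_0\hat L_u$. Conditions (6)–(9) identify the other components of $\hat\lambda$, up to sign, with the end values of $\hat p$ and $\hat H$. If $\hat\lambda_0=0$, all of these vanish. Thus nonzero multipliers satisfying (1)–(9) can be normalized so that

$$\hat\lambda_0=1,\qquad \hat p=\hat L_u,\qquad \hat H=\hat L_u\hat u-\hat L. \tag{16}$$

**Proposition 1.** *Let $\varphi$ be a Lipschitz bump and $a_j=4^{-j}$, $j\ge1$. There are $\varepsilon>0$ and $L\in C^\infty(R)$ with $L(0)=L'(0)=0$ and $L(a_j)=-e^{-7/a_j}$ such that*

$$\int_0^1L(v(t))\,dt\ge0\qquad\text{whenever } v\in\mathcal A(\varphi,\varepsilon),\ \ \int_0^1v\,dt=0 .$$

Thus the zero process on $[0,1]$ is $\varphi$-optimal in (15), while (16) gives $E(t,a_j)=e^{-7/a_j}$. The estimate (10) is therefore optimal up to the value of $c$, and (11) fails for every $\rho>0$.

*Proof.* We have $\operatorname{osc}(\varphi_{\tau,\delta},J)\le C\min(|J|/\delta,\ \delta/|J|)$ for every interval $J$. Summing two geometric series, we can choose $\varepsilon$ so that each $v\in\mathcal A(\varphi,\varepsilon)$ satisfies $|v|\le1/2$ and

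$$\sum_{i\ge0}\operatorname{osc}(v,J_i)\le\frac1{32}\qquad\text{for all intervals } J_i \text{ with } |J_i|=2^{-i}|J_0|. \tag{17}$$

Let $g(s)=e^{-1/s}$ and $g(0)=0$. This function is increasing and convex on $[0,1/2]$. Take $\psi\in C_c^\infty(3/4,5/4)$ with $0\le\psi\le1$ and $\psi(1)=1$, and put

$$L(u)=g(|u|)-\sum_{j\ge1}\big(g(|u|)+e^{-7/a_j}\big)\psi(u/a_j).$$

Then $L$ is smooth, flat at $0$, and has the stated values. It equals $g(|u|)$ for $u\le0$ and on each interval $[a_j/2,3a_j/4]$.

Let $v$ be as in the statement, and put $\Pi=\int_0^1\max(L(v),0)\,dt$. Fix $j$, write $a=a_j$ and $N=1/a$, and define subsets of $[0,1]$ by

$$D_j=\{v>3a/4\},\qquad Z=\{a/2\le v\le3a/4\}.$$

We claim that

$$|D_j|\le e^{6N}\Pi. \tag{18}$$

If $|D_j|>1/4$, then $\int_0^1\max(-v,0)\,dt\ge3a/16$, because $v$ has mean zero. Jensen's inequality gives $\Pi\ge g(3a/16)\ge e^{-6N}$, and (18) follows.

Now let $|D_j|\le1/4$. The maximal dyadic intervals in which $D_j$ has density greater than $1/4$ cover $D_j$. In each such interval $Q$ the density is at most $1/2$. By the intermediate value theorem, for every $i\ge0$ there is an interval $J_i\subset Q$ of length $2^{-i}|Q|$ in which $D_j$ has the same density as in $Q$.

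Suppose that $|Z\cap Q|\le2^{-N-2}|Q|$. For $0\le i\le N$, both $\{v>3a/4\}$ and $\{v<a/2\}$ then occupy at least a quarter of $J_i$. Hence $\operatorname{osc}(v,J_i)\ge a/32$ for these $N+1$ indices, contrary to (17). Summing the opposite inequality over $Q$ gives $|Z|\ge2^{-N-2}|D_j|$. Since $\Pi\ge e^{-2N}|Z|$, we obtain (18) again.

Finally, by (18),

$$\int_0^1\max(-L(v),0)\,dt\le\sum_je^{-7/a_j}|D_j|\le\Pi\sum_je^{-4^j}\le\Pi .\qquad\Box$$

## 4. Proof of Theorem 3

If (b) holds, every ball of the norm about $0$ contains $\mathcal A(\varphi,\varepsilon)$ for some $\varepsilon>0$. So (a) follows from Theorem 1. The implication (a) $\Rightarrow$ (c) rests on the following construction.

**Proposition 2.** *For every integer $\nu\ge1$ there is a dimension $r$, with $r=2$ for $\nu=1$, such that the following holds. Let $\mathcal A$ be a family of continuous functions $R\to R^r$ with uniformly vanishing mean oscillation. Then there are $L\in C^\nu(R^r)$, a continuous $\hat u:[0,1]\to R^r$ and $\varepsilon>0$ such that $L'(\hat u(t))\equiv0$, the function $L(\hat u(t))$ is not constant, and*

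$$\int_0^1L(\hat u+v)\,dt>\int_0^1L(\hat u)\,dt\qquad\text{for all } v\in\mathcal A \text{ with } 0<\max_{[0,1]}|v|<\varepsilon .$$

*Proof.* There are $\beta\in(\nu,\nu+1)$, $\Lambda\ge1$ and an arc $\gamma:[0,1]\to R^r$ with

$$\Lambda^{-1}|s-s'|\le|\gamma(s)-\gamma(s')|^\beta\le\Lambda|s-s'|. \tag{19}$$

For $\nu=1$ take the von Koch curve, with $r=2$ and $\beta=\log4/\log3$. In general use Assouad's theorem [**2**]: for $\beta>1$, the interval with the metric $|s-s'|^{1/\beta}$ has a bi-Lipschitz embedding into some $R^r$. Put $\Gamma=\gamma([0,1])$ and $D(u)=\operatorname{dist}(u,\Gamma)$. Fix $\alpha\in(\nu,\beta)$, and for an interval $Q$ write

$$\|g\|_Q=\Big(\frac1{|Q|}\int_Q|g|^\alpha\Big)^{1/\alpha},\qquad g_Q=\frac1{|Q|}\int_Qg .$$

*Step 1. A translation moves the arc away from itself.* We show that there are $\kappa_1>0$ and $\kappa_2\in(0,1]$ such that, for intervals $J\subset[0,1]$ and vectors $b\in R^r$,

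$$|b|^\beta\le\kappa_1|J|\quad\Longrightarrow\quad\|D(\gamma+b)\|_J\ge\kappa_2|b|. \tag{20}$$

Fix an integer $N$ with $N^{\beta-1}>4^\beta\Lambda^2$. Let $b\ne0$ and $\ell=\Lambda(2|b|)^\beta$. Every closed interval $J'\subset[0,1]$ of length $2N\ell$ contains a point $s$ with $D(\gamma(s)+b)>|b|/2$. Indeed, otherwise we could start at its midpoint $s_0$ and choose successively $s_1,\dots,s_N$ with

$$|\gamma(s_{i+1})-\gamma(s_i)-b|\le|b|/2 .$$

These points stay in $J'$, because $|s_{i+1}-s_i|\le\ell$ by (19). We would obtain

$$(N|b|/2)^\beta\le|\gamma(s_N)-\gamma(s_0)|^\beta\le\Lambda N\ell,$$

contrary to the choice of $N$.

By (19), $D(\gamma(s')+b)\ge|b|/4$ whenever $|s'-s|\le\Lambda^{-1}(|b|/4)^\beta$. Such points $s'$ fill at least a fixed positive fraction of $J'$. If $|J|\ge2N\ell$, nonoverlapping intervals $J'$ cover at least half of $J$. This proves (20).

*Step 2. Parametrization of the arc.* Put $\rho_j=(\kappa_13^{-j})^{1/\beta}$. If $|v|\le1$ on $Q$, then

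$$\|v-v_Q\|_Q^\alpha\le2^{\alpha-1}\operatorname{osc}(v,Q).$$

We can therefore choose integers $0=d_0<d_1<d_2<\dots$ such that, for $j\ge1$,

$$\|v-v_Q\|_Q\le\kappa_2\rho_{j+1}/36\qquad\text{if } v\in\mathcal A,\ \ |v|\le1\text{ on }Q,\ \ |Q|\le3^{-d_j}. \tag{21}$$

We construct continuous maps $\sigma_j:[0,1]\to[0,1]$ which send each triadic interval $Q$ of length $3^{-d_j}$ affinely onto a triadic interval of length $3^{-j}$. Let $\sigma_0(t)=t$. To obtain $\sigma_{j+1}$, replace $\sigma_j$ on each third of each such $Q$ by a zigzag with the same end values. The zigzag traverses the corresponding third of $\sigma_j(Q)$ at constant speed $3^{d_{j+1}-d_j-1}$ times, which is an odd number.

This operation preserves the distribution of values on $Q$, and $|\sigma_{j+1}-\sigma_j|\le3^{-j-1}$. So the $\sigma_j$ converge uniformly to a continuous map $\sigma$ with $\sigma(0)=0$ and $\sigma(1)=1$. On each triadic interval of length $3^{-d_j}$, the values of $\sigma$ are uniformly distributed over an interval of length $3^{-j}$.

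Put $\hat u=\gamma\circ\sigma$. For a triadic interval $Q\subset[0,1]$, let $j(Q)$ be the least $j$ with $3^{-d_j}\le|Q|$. Splitting $Q$ into triadic intervals of length $3^{-d_{j(Q)}}$ and using (20), we get

$$|b|\le\rho_{j(Q)}\quad\Longrightarrow\quad\|D(\hat u+b)\|_Q\ge\kappa_2|b|. \tag{22}$$

*Step 3. Every small variation moves $\hat u$ away from the arc.* Let $v\in\mathcal A$ satisfy $|v|<\min(1,\rho_1/9)$ on $[0,1]$. We claim that

$$\int_0^1D(\hat u+v)^\alpha dt\ge(\kappa_2/2)^\alpha\int_0^1|v|^\alpha dt. \tag{23}$$

Consider the maximal triadic intervals $Q\subset[0,1]$ with $\|v\|_Q>\rho_{j(Q)}/9$. They do not overlap. They cover the part of $[0,1]$ where $v\ne0$, since $v$ is continuous and $\rho_j\to0$.

Let $Q$ be one of them and $j=j(Q)$. The bound on $v$ gives $j\ge2$, and $|Q|<3^{-d_{j-1}}$. The triadic parent $Q'$ of $Q$ has $j(Q')\ge j-1$. By maximality,

$$|v_Q|\le\|v\|_Q\le3\|v\|_{Q'}\le\rho_{j-1}/3\le\rho_j .$$

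By (21),

$$\|v-v_Q\|_Q\le\kappa_2\rho_j/36\le\tfrac14\kappa_2\|v\|_Q ,$$

and in particular $|v_Q|\ge\frac34\|v\|_Q$. As $D$ is Lipschitz with constant $1$, (22) gives

$$\|D(\hat u+v)\|_Q\ge\kappa_2|v_Q|-\|v-v_Q\|_Q\ge\tfrac12\kappa_2\|v\|_Q .$$

Raise this to the power $\alpha$, multiply by $|Q|$ and sum over $Q$ to obtain (23).

*Step 4. The integrand.* By (19), $|\gamma^{-1}(y)-\gamma^{-1}(y')|\le\Lambda|y-y'|^\beta$ on $\Gamma$. Whitney's extension theorem in its Hölder form [**11**, Ch. VI, Theorem 4] therefore gives $\Psi\in C^{\nu,\beta-\nu}(R^r)$ which equals $\gamma^{-1}$ on $\Gamma$ and whose derivatives of orders $1,\dots,\nu$ vanish there. By Taylor's formula,

$$|\Psi(y+a)-\Psi(y)|\le C_1|a|^\beta\qquad\text{for } y\in\Gamma,\ |a|\le1 .$$

Let $\tilde D$ be the regularized distance from $\Gamma$ [**11**, Ch. VI, Theorem 2]. It is comparable to $D$ and smooth off $\Gamma$, and its derivatives of order $i$ are $O(D^{1-i})$. The derivatives of $\tilde D^\alpha$ of order $i$ are then $O(D^{\alpha-i})$. Since $\alpha>\nu$, the function $\tilde D^\alpha$ is of class $C^\nu$, with zero gradient on $\Gamma$.

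Put $L=\Psi+\tilde D^\alpha$. Then $L'(\hat u(t))=0$ and $L(\hat u(t))=\sigma(t)$. By (23), there is $c_2>0$ such that, for all $v$ as in Step 3,

$$\int_0^1\big(L(\hat u+v)-L(\hat u)\big)dt\ge\int_0^1\big(c_2|v|^\alpha-C_1|v|^\beta\big)dt .$$

As $\alpha<\beta$, the right side is positive when $\max_{[0,1]}|v|$ is positive and small enough. $\Box$

*Proof of* (a) $\Rightarrow$ (c). Suppose that (c) fails. Apply Proposition 2 to the unit ball of the norm in $C_c^\infty(R;R^r)$, and put $\hat x(t)=\int_0^t\hat u$. This process is $\|\cdot\|$-optimal in (15). If it had multipliers satisfying (1)–(9), then by (16) the function $\hat H=-L(\hat u)$ would be nonconstant. Since $\hat H_t=0$, this contradicts (5). $\Box$

*Proof of* (c) $\Rightarrow$ (b) *for a regular norm.* For $w\in C^\infty(R)$ put

$$[w]=\sup_{\mu>0,\ \tau\in R}\|\zeta\,w(\mu\,\cdot+\tau)\|\in[0,\infty].$$

This is a seminorm, possibly infinite, which is invariant under translations and positive dilations. By (R1) it is lower semicontinuous under convergence in $C^\infty_{\rm loc}$. In particular, the triangle inequality extends to integrals converging in $C^\infty_{\rm loc}$. For a smooth bump $\varphi$ and $\delta\le1$ we have $\zeta\varphi_{0,\delta}=\varphi_{0,\delta}$. It is therefore enough to prove that $[\varphi]<\infty$.

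*Step 1. A nonconstant limit.* By (c) there are $v_j$ in the unit ball and intervals $Q_j=[\tau_j,\tau_j+\delta_j]$, with $\delta_j\to0$, such that $\operatorname{osc}(v_j,Q_j)\ge c_3>0$. Put $U_j(s)=v_j(\tau_j+\delta_js)$. Then $|U_j|\le1$, and by (R1) and (R2)

$$\|\zeta\,U_j(\mu\,\cdot+\tau)\|\le K\qquad\text{for } \tau\in R,\ \ 0<\mu\le1/\delta_j. \tag{24}$$

By (24) with $\mu=1$, (R3) and a diagonal argument, a subsequence of $U_j$ converges in $L^1_{\rm loc}$ to a bounded function $U$. It is not constant, since $\operatorname{osc}(U,[0,1])\ge c_3$. For every real Schwartz function $g$ we have $g*U_j\to g*U$ in $C^\infty_{\rm loc}$. Integrating (24) against $g$ and passing to the limit gives

$$[g*U]\le K\|g\|_1 .$$

*Step 2. Localization by averaging over dilations.* Since $U$ is bounded and nonconstant, it is not a polynomial. Hence $\mathcal FU$ is not supported in $\{0\}$. There is thus a real Schwartz function $g$ with $\mathcal Fg\in C_c^\infty(R\setminus\{0\})$ and $g*U\ne0$. After translating $g$ we may assume that $(g*U)(0)\ne0$. For every $N$ we can write $g=g_N^{(N)}$ with $g_N$ a Schwartz function.

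Take $\kappa\in C_c^\infty(1,2)$ with $\kappa\ge0$ and $\int\kappa=1$, and put

$$\psi(s)=\int(g*U)(\mu s)\,\kappa(\mu)\,d\mu .$$

Then $\psi(0)\ne0$ and $[\psi]\le[g*U]<\infty$. Integrating by parts $N$ times in $\mu$, we find for $s\ne0$

$$\psi^{(i)}(s)=(-s)^{-N}\int(g_N^{(i)}*U)(\mu s)\,\frac{d^N}{d\mu^N}\big(\mu^i\kappa(\mu)\big)\,d\mu=O(|s|^{-N}).$$

So $\psi$ is a Schwartz function. The same argument applies to $\int(g_2*U)(\mu s)\mu^{-2}\kappa(\mu)\,d\mu$, whose second derivative is $\psi$.

*Step 3. Recovery of the bump.* Put $\psi^\delta(s)=\delta^{-1}\psi(s/\delta)$ and $\tilde\psi^\delta(s)=\psi^\delta(-s)$. Since $\psi$ is nonzero and is the second derivative of a Schwartz function,

$$\|\varphi*\tilde\psi^\delta\|_1\le C\min(1,\delta^2),\qquad 0<c_\psi:=\int_0^\infty|\mathcal F\psi(\delta)|^2\frac{d\delta}\delta<\infty .$$

As $\psi$ is real, Fourier inversion gives Calderón's formula

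$$c_\psi\,\varphi=\int_0^\infty\varphi*\tilde\psi^\delta*\psi^\delta\,\frac{d\delta}\delta ,$$

with uniform convergence of all derivatives. Using $[\psi^\delta]=\delta^{-1}[\psi]$, we conclude that

$$c_\psi[\varphi]\le C[\psi]\int_0^\infty\min(1,\delta^2)\,\frac{d\delta}{\delta^2}<\infty .$$

Theorem 3 is proved. $\Box$

*Proof of the Corollary.* (i) The homogeneous $W^{s,q}$ seminorm of $\varphi_{\tau,\delta}$ is $\delta^{1/q-s}$ times that of $\varphi$. So (b) holds if $sq\le1$. If $sq>1$, the space embeds into a Hölder space. The unit ball is then uniformly equicontinuous, and (c) fails.

(ii) If $\Phi(t)/t$ is bounded, then $\|\dot v\|_{L^\Phi}\le C\|\dot v\|_1$, and (b) holds. Otherwise $\Phi(t)/t\to\infty$ as $t\to\infty$. The derivatives of the functions in the unit ball are then uniformly integrable. The ball is uniformly equicontinuous, and (c) fails. $\Box$

## 5. Application to the simplest problem of the calculus of variations

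Let $L(t,x,\dot x)$ be a continuously differentiable real function on an open subset of $R\times R^n\times R^n$. Consider

$$J(x(\cdot))=\int_{\hat t_0}^{\hat t_1}L(t,x(t),\dot x(t))\,dt\to\inf$$

over $C^1$ functions with prescribed end values. With $u=\dot x$ this is problem (15).

A smooth variation $v$ of the control, supported in $(\hat t_0,\hat t_1)$, respects the end conditions exactly when $v=\dot y$ for some $y\in C_c^\infty((\hat t_0,\hat t_1);R^n)$. Under the normalization (16), conditions (4) and (5) become the equations of Euler and Du Bois-Reymond. The function $-E$ becomes the Weierstrass excess

$$\mathcal E(t,a)=L(t,\hat x(t),\dot{\hat x}(t)+a)-\hat L(t)-\hat L_{\dot x}(t)a .$$

The normalization affects (10) only through the value of $c$. Theorems 1 and 2, Proposition 2 and the proof of the Corollary thus give the following result.

**Theorem 4.** *Let $L$ be continuously differentiable, $s>0$ and $1\le q<\infty$. Let $\hat x$ be an admissible $C^1$ function. Suppose that, for some $\varepsilon>0$, the inequality $J(\hat x+y)\ge J(\hat x)$ holds for all $y\in C_c^\infty((\hat t_0,\hat t_1);R^n)$ with*

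$$\max|\dot y|+\|\dot y\|_{W^{s,q}}<\varepsilon .$$

*If $sq\le1$, then on $[\hat t_0,\hat t_1]$*

$$\frac d{dt}\hat L_{\dot x}(t)=\hat L_x(t),\qquad \frac d{dt}\big[\hat L_{\dot x}(t)\dot{\hat x}(t)-\hat L(t)\big]=-\hat L_t(t),$$

*and there is $c>0$ such that $\mathcal E(t,a)\ge-e^{-c/|a|}$ for $0<|a|\le c$. If $s=q=1$, then $\mathcal E(t,a)\ge0$ for all sufficiently small $a$.*

*If $sq>1$, there are a $C^1$ integrand $L(\dot x)$ on $R^2$ and a function $\hat x$ satisfying the hypothesis for which the second differential equation is false.*
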